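# A Short Proof of the Minimax KL-Risk Bounds for Learning with Private Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang, Grama and Szpankowski (2023) proved that learning a finite class $\mathcal F$ of conditional distributions online from randomized labels has minimax KL-risk $\tilde\Theta(\sqrt{T\log|\mathcal F|})$. We give a short, self-contained proof of both halves of their theorem. The upper bound compares the clean and noisy KL-divergences directly, by splitting one scalar integral. The lower bound follows from one identity and Jensen's inequality. The shorter argument also removes the $\log T$ gap between the original bounds.

## 1. Introduction

Suppose a survey asks each respondent a sensitive question, and an analyst wants to know how the distribution of answers depends on public attributes of the respondent. For privacy, each answer is occasionally replaced by a random one (Warner, 1965). The analyst sees only these noisy answers, but is judged by the KL-divergence from the distribution of the *true* answer.

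Wu et al. (2023) formulated this as an online game with $T$ rounds, $M$ labels, noise level $\eta$ and hypothesis class $\mathcal F$. Their main theorem (Theorem 3.1 there) bounds the minimax risk of every finite class by
$$O\left(\frac{\log(MT)\sqrt{T\log|\mathcal F|}}{1-M\eta/(M-1)}\right).$$
It also gives, for each $k\le T$, a class of size $2^k$ with binary labels whose risk is $\Omega(\sqrt{T\log|\mathcal F|})$ at a noise level $\eta\ge 1/4$.

**Our contributions.** We prove this theorem without invoking any external result other than Jensen's inequality.

The original upper bound starts from the Bayesian bound on the *noisy* KL-risk and returns to the clean risk through total variation. That detour needs Pinsker's inequality, a scaling identity, a perturbation estimate for smoothing, a reverse inequality obtained from Yang and Barron (1998) via Hellinger distance, and finally Cauchy–Schwarz and Jensen. We replace the whole detour with one inequality (Lemma 3.2). It is linear in the noisy divergence, so it can simply be summed over the rounds.

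The original lower bound decomposes the game into blocks, minimizes a sum of divergences, turns the predictor into a test, and contradicts Le Cam's lemma using Pinsker's inequality. We keep the hard class, up to scaling, but bound the expected loss of each round directly. None of those steps is needed.

The resulting statement is also stronger. It has explicit constants and no $\log T$ factor, and the lower bound covers every $0<\eta<1/2$.

**Related work.** The only earlier proof of the theorem that we know is that of Wu et al. (2023). Bayesian averaging on the noisy labels and the hard class are their ideas, and their Remark C.3 suggests rescaling the class with the noise level. Sima et al. (2024) study large label sets under other privacy mechanisms and obtain bounds of order $\sqrt{T|\mathcal F|}$ up to logarithmic factors.

The telescoping bound for Bayesian mixtures is classical (Cesa-Bianchi & Lugosi, 2006, Chapter 9), and raising small probabilities to a floor is a standard device. Comparing divergences through integral representations appears in Choi et al. (1994). The closest relative of Lemma 3.2 is due to Belzig et al. (2024), who use that method to compare relative entropies after two depolarizing channels, the quantum form of randomized response. They also show that no purely multiplicative comparison with the noiseless divergence holds. Our lemma floors the prediction and pays an additive term instead.

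In the lower bound, pairing neighboring vertices of a cube is Assouad's idea (see Yu, 1997). Linking two risks by the second moment of a likelihood ratio is also standard (e.g., Brown & Low, 1996).

## 2. Problem Formulation

Let $\mathcal X$ be a feature space, $\mathcal Y$ a set of $M\ge2$ labels, and $\Delta(\mathcal Y)$ the set of distributions on $\mathcal Y$. We write $p[y]$ for the mass of $p$ at $y$. Logarithms are natural.

Fix a known $\eta\in[0,(M-1)/M)$. The noisy kernel keeps a label with probability $1-\eta$, and otherwise replaces it by a uniformly chosen different label. For a number $s\ge0$, put
$$\tilde s=cs+\frac{1-c}{M},\qquad\text{where } c=1-\frac{M\eta}{M-1}\in(0,1].$$
If a label has distribution $p$, its noisy version has the distribution $\tilde p$ obtained by applying $s\mapsto\tilde s$ to each coordinate.

**Online learning with private labels.** A class $\mathcal F\subset\Delta(\mathcal Y)^{\mathcal X}$ is known to the predictor. Nature fixes $p\in\mathcal F$ and features $\mathbf x_1,\dots,\mathbf x_T$. Write $p_t=p(\mathbf x_t)$. In round $t$ the predictor sees $\mathbf x_t$, outputs $\hat p_t\in\Delta(\mathcal Y)$, and then receives an independently drawn noisy label $\tilde y_t\sim\tilde p_t$. The minimax expected KL-risk is
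$$r_T^{\mathsf{KL}}(\mathcal F)=\inf_{\text{predictors}}\ \sup_{p\in\mathcal F,\ \mathbf x^T\in\mathcal X^T}\mathbb E\sum_{t=1}^T\mathsf{KL}(p_t,\hat p_t),$$
where predictors may be randomized. This is the quantity $r_T^{\mathsf{KL}}(\mathcal F,\mathcal S)$ of Wu et al. (2023).

**KL-divergence, one coordinate at a time.** For $a,b\ge0$, let $I(a,b)$ be the open interval between $a$ and $b$, in either order. Define
$$\phi(a,b)=a\log\frac ab-a+b=\int_{I(a,b)}\frac{|s-a|}{s}\,ds\ \ge 0,\tag{1}$$
with $\phi(0,b)=b$, and $\phi(a,0)=\infty$ for $a>0$. The equality is direct integration. For distributions $p,q$ the linear terms cancel, so
$$\mathsf{KL}(p,q)=\sum_y\phi(p[y],q[y]).\tag{2}$$

## 3. Main Results

**Theorem 3.1.** *For every finite class $\mathcal F\subset\Delta(\mathcal Y)^{\mathcal X}$,*
$$r_T^{\mathsf{KL}}(\mathcal F)\le\max\{2,\log M\}\,\frac{\sqrt{T\log|\mathcal F|}}{c},\tag{3}$$
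*and the maximum can be replaced by $2$ when $\log|\mathcal F|\le c^2T$.*

*Conversely, let $\mathcal Y=\{0,1\}$ and $\mathcal X=\{1,\dots,k\}$ with $1\le k\le T$. For every $0<\eta<1/2$ there is a class with $|\mathcal F|=2^k$ and*
$$r_T^{\mathsf{KL}}(\mathcal F)\ge\frac17\min\left\{T,\ \frac{\sqrt{\eta(1-\eta)kT}}{c}\right\}.\tag{4}$$

This contains the theorem of Wu et al. For the upper bound, $\max\{2,\log M\}\le3\log(MT)$. For the lower bound, $\eta\in[1/4,1/2)$ gives $\eta(1-\eta)/c^2\ge3/4>\log2$, so the right side of (4) is at least $\frac17\sqrt{T\log|\mathcal F|}$.

Our predictor takes the posterior mean, raises its small coordinates to a floor, and renormalizes. For $q\in\Delta(\mathcal Y)$ and $\delta>0$, let
$$q^\delta[y]=\frac{\max\{q[y],\delta/M\}}{Z},\qquad Z=\sum_y\max\{q[y],\delta/M\}.$$

> **Algorithm 1** Floored Bayesian Predictor
>
> Set $w_1(f)=1$ for all $f\in\mathcal F$. For $t=1,\dots,T$:
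>
> 1. Given $\mathbf x_t$, compute $W_t=\sum_f w_t(f)$ and $q_t=\sum_f w_t(f)f(\mathbf x_t)/W_t$.
> 2. Predict $\hat p_t=q_t^\delta$.
> 3. Given $\tilde y_t$, set $w_{t+1}(f)=w_t(f)\,\widetilde{f(\mathbf x_t)}[\tilde y_t]$.

**Lemma 3.2.** *For all $p,q\in\Delta(\mathcal Y)$ and $0<\delta\le1$,*
$$\mathsf{KL}(p,q^\delta)\le\delta+\frac{\mathsf{KL}(\tilde p,\tilde q)}{c^2\delta}.$$

*Proof.* For a label $y$, abbreviate $a=p[y]$, $b=q[y]$ and $b'=\max\{b,\delta/M\}$. Since $\log Z\le Z-1=\sum_y(b'-a)$,
$$\mathsf{KL}(p,q^\delta)=\sum_y a\log\frac a{b'}+\log Z\le\sum_y\phi(a,b').$$
Split the integral (1) for $\phi(a,b')$ at $\delta/M$. Let $s\in I(a,b')$.

- If $s\le\delta/M$, then $s\le b'$, which forces $a<s$. The integrand is then at most $1$, so this part contributes at most $\delta/M$.
- If $s>\delta/M$, then $s$ lies on the same side of $b$ as of $b'$, so $s\in I(a,b)$. Both $s$ and $1/M$ are at most $s/\delta$, hence so is their convex combination $\tilde s$.

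Therefore
$$\phi(a,b')\le\frac\delta M+\frac1\delta\int_{I(a,b)}\frac{|s-a|}{\tilde s}\,ds=\frac\delta M+\frac{\phi(\tilde a,\tilde b)}{c^2\delta},$$
where the equality is the substitution $s\mapsto\tilde s$, which multiplies both $|s-a|$ and $ds$ by $c$. Sum over $y$ and use (2). ∎

*Proof of Theorem 3.1 (Upper Bound).* The risk is zero if $|\mathcal F|=1$. Otherwise set $\delta=c^{-1}\sqrt{\log|\mathcal F|/T}>0$. If $\delta>1$, always predicting the uniform distribution has risk at most $T\log M\le\delta T\log M$, which gives (3).

If $\delta\le1$, run Algorithm 1. The true hypothesis $p$ has positive weight almost surely, so $W_t>0$. Since $s\mapsto\tilde s$ is affine, $\tilde q_t[\tilde y_t]=W_{t+1}/W_t$. Hence
$$\sum_{t=1}^T\log\frac{\tilde p_t[\tilde y_t]}{\tilde q_t[\tilde y_t]}=\log\frac{|\mathcal F|\,w_{T+1}(p)}{W_{T+1}}\le\log|\mathcal F|.$$
Given the past, the $t$-th summand has expectation $\mathsf{KL}(\tilde p_t,\tilde q_t)$. Taking expectations and applying Lemma 3.2 in each round,
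$$\mathbb E\sum_{t=1}^T\mathsf{KL}(p_t,\hat p_t)\le\delta T+\frac{\log|\mathcal F|}{c^2\delta}=\frac{2\sqrt{T\log|\mathcal F|}}{c}.\qquad∎$$

*Proof of Theorem 3.1 (Lower Bound).* Now $c=1-2\eta$ and $\tilde s=\eta+cs$. Let $\mathcal F=\{p_v:v\in\{0,1\}^k\}$, where
$$p_v(i)[1]=\alpha v_i,\qquad\alpha=\min\left\{1,\ \frac1c\sqrt{\frac{\eta(1-\eta)k}{T}}\right\}.$$
Present the features in the cyclic order $1,\dots,k,1,\dots,k,\dots$. We bound the risk averaged over $v$. By conditioning on the predictor's coins, we may assume it is deterministic. Let $R_t(v)$ be its expected loss in round $t$ under $p_v$.

Fix $t$, and partition the cube into pairs $v^0,v^1$ that differ only in coordinate $\mathbf x_t$, where they equal $0$ and $1$ respectively. For one such pair, let $P_0,P_1$ be the laws of $(\tilde y_1,\dots,\tilde y_{t-1})$, with expectations $\mathbb E_0,\mathbb E_1$. Both are product laws with full support. Their factors differ only in the $n\le T/k$ earlier rounds with feature $\mathbf x_t$, where they are Bernoulli$(\eta)$ and Bernoulli$(\eta+c\alpha)$. So $L=P_1/P_0$ satisfies
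$$\mathbb E_1L=\left(\frac{(\eta+c\alpha)^2}{\eta}+\frac{(1-\eta-c\alpha)^2}{1-\eta}\right)^n=\left(1+\frac{c^2\alpha^2}{\eta(1-\eta)}\right)^n\le\left(1+\frac kT\right)^{T/k}\le e.$$
Put $z=\hat p_t[1]$. Keeping only the term $y=1$ in (2), and using $\phi(0,z)=z$,
$$\begin{aligned}
R_t(v^0)+R_t(v^1)&\ge\mathbb E_0z+\mathbb E_1\phi(\alpha,z)=\mathbb E_1\big[z/L+\phi(\alpha,z)\big]\\
&\overset{(a)}{=}\mathbb E_1\big[\phi(\alpha,\,z+z/L)+\alpha\log(1+1/L)\big]\\
&\overset{(b)}{\ge}\alpha\log(1+1/e)\ \ge\ \frac{2\alpha}{7}.
\end{aligned}$$
Here $(a)$ is the definition of $\phi$. Step $(b)$ uses $\phi\ge0$ and Jensen's inequality for the convex decreasing function $x\mapsto\log(1+1/x)$.

Averaging over the pairs and summing over $t$, the mean risk over $v$ is at least $\alpha T/7$. Some $v$ has at least this risk, which proves (4). ∎

This completes the proof of the theorem. The next two remarks are by-products and were not used above.

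**Remark 3.3 (Small noise).** For any $\delta>0$, the second case in the proof of Lemma 3.2 gives $\tilde s\le(c+(1-c)/\delta)s$. Using this factor in place of $1/\delta$ and taking the infimum over $\delta>0$ yields, for every finite class,
$$r_T^{\mathsf{KL}}(\mathcal F)\le\frac{\log|\mathcal F|+2\sqrt{(1-c)\,T\log|\mathcal F|}}{c}.$$
This bound depends on $M$ only through $c$. At $\eta=0$ it is the classical noiseless bound $\log|\mathcal F|$.

**Remark 3.4 (Probabilities bounded away from zero).** Suppose $f(\mathbf x)[y]\ge\delta_{\min}>0$ for all $f,\mathbf x,y$, and take $\delta=M\delta_{\min}\le1$. The first case in the proof of Lemma 3.2 never occurs, so the additive term disappears and
$$r_T^{\mathsf{KL}}(\mathcal F)\le\frac{\log|\mathcal F|}{c^2M\delta_{\min}}.$$
This is Theorem 3.6 of Wu et al. (2023), improved by a factor of $M$.

## 4. Discussion and Extension

For binary labels, $1/4\le\eta<1/2$ and $k\le c^2T$, Theorem 3.1 shows that the worst class of size $2^k$ has risk $\Theta(\sqrt{kT}/c)$, with absolute constants. The $\log T$ factor in the earlier bound was thus a cost of passing through total variation.

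Lemma 3.2 does not depend on how $q_t$ is produced. Any rule with $\mathbb E\sum_t\mathsf{KL}(\tilde p_t,\tilde q_t)\le B$, where $0<B\le c^2T$, has clean risk at most $2\sqrt{TB}/c$ after flooring with $\delta=c^{-1}\sqrt{B/T}$. In particular, this applies to the Bayesian mixtures over sequential covers that Wu et al. use for infinite classes. Like the original theorem, our result assumes that the truth belongs to $\mathcal F$, and we do not treat the misspecified case.

## References

Belzig, P., Gao, L., Smith, G., and Wu, P. Reverse-type data processing inequality. arXiv:2411.19890, 2024.

Brown, L. D. and Low, M. G. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535, 1996.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Choi, M.-D., Ruskai, M. B., and Seneta, E. Equivalence of certain entropy contraction coefficients. *Linear Algebra and its Applications*, 208/209:29–36, 1994.

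Sima, J., Wu, C., Milenkovic, O., and Szpankowski, W. Online distribution learning with local privacy constraints. In *AISTATS*, PMLR 238, 2024. arXiv:2402.00315.

Warner, S. L. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

Wu, C., Wang, Y., Grama, A., and Szpankowski, W. Learning functional distributions with private labels. In *ICML*, PMLR 202:37728–37744, 2023.

Yang, Y. and Barron, A. R. An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory*, 44(1):95–116, 1998.

Yu, B. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pp. 423–435. Springer, 1997.
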